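\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\def\bA{\boldsymbol{A}}
\def\bQ{\boldsymbol{Q}}
\def\bX{\boldsymbol{X}}
\def\bM{\boldsymbol{M}}
\def\bTheta{\boldsymbol{\Theta}}
\def\hT{\widehat{\boldsymbol{\Theta}}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\newcommand{\step}[1]{\bigskip\noindent\textbf{\underline{#1}}\par\smallskip}

\begin{document}

\title{A computational gap for the stochastic block model\\ with non-uniformly missing links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
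When links are missing uniformly at random, a stochastic block model with a fixed number of blocks can be estimated in polynomial time at essentially the minimax rate. We study arbitrary patterns of missing links. With $k$ blocks and $d$ observed pairs per node, exhaustive search still has mean squared error of order $\log(k)/d$, while semidefinite programming guarantees only $\sqrt{k/d}$. We show that estimators given by low-degree polynomials cannot improve on the second rate by more than a factor of order $d^{\varepsilon}$, for $d$ up to a power of the number of nodes. Missing links can thus create a computational gap that grows polynomially with the size of the network. This happens with three blocks and known connection probabilities, and it also concerns the maximization of the variational likelihood.
\end{abstract}

\section{Introduction}

A central question in network analysis is whether the best statistical accuracy can be reached at a reasonable computational cost. For the matrix of connection probabilities of a stochastic block model (SBM) with $n$ nodes and $k$ blocks, the minimax rates are known for dense graphs \cite{GLZ}, for sparse graphs \cite{KTV}, and with missing links \cite{GLMZ,GKmle}. The estimators in these works search over $k^n$ label functions. Gaucher and Klopp \cite{GK} proposed variational inference as a tractable substitute. They showed that it attains the minimax rate when the parameters are fixed and every pair of nodes is observed with the same probability, and they concluded that there is no computational gap.

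Later work qualified this conclusion for large $k$. Spectral methods lose a factor $k/\log(k)$ with respect to the minimax rate \cite{Xu}. Luo and Gao \cite{LuoGao} showed that low-degree polynomials suffer the same loss up to logarithmic factors when $k\le\sqrt n$; see \cite{DHSS,CMSW} for sharper results. All these gaps are bounded by a function of $k$. For a fixed number of blocks they do not affect the rate of convergence.

In applications, however, pairs are seldom sampled uniformly. One tests the proteins that are expected to interact, and one records contacts between people who live close to each other. For likelihood and least squares methods this is harmless, since their error on the sampled pairs obeys the same bound under any sampling scheme \cite{GKmle}. For polynomial-time methods the situation is different. The usual fast-rate guarantees require the sampling probabilities to be comparable \cite{Klopp}. Without such a condition, the standard guarantee comes from max-norm regularization \cite{SS,FS,CaiZhou}, and it is the square root of the fast rate. Is this slow rate a defect of the method, or is it the price of tractability?

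We show that it is the price of tractability in the low-degree polynomial model \cite{Hopkins,KWB,SW}, the model used in \cite{LuoGao,CMSW}. Table~\ref{tab} summarizes the resulting picture. To our knowledge, this is the first lower bound under which the computational and statistical rates of SBM estimation differ by an unbounded factor while the number of blocks stays fixed.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Exhaustive search & Tractable methods\\
\midrule
Links missing uniformly at random & $\log(k)/d$ & $k/d$\\
Least favourable pattern of missing links & $\log(k)/d$ & $\sqrt{k/d}$\\
\bottomrule
\end{tabular}
\caption{Squared error per observed pair when $nd$ pairs are observed and $3\le k\le d\le n^c$, up to lower-order factors. The lower bound for the bottom right entry is our main result.}
\label{tab}
\end{table}

The closest earlier result is that of Hardt, Meka, Raghavendra and Weitz \cite{HMRW}. Under a hardness assumption on graph colouring, they show that it is hard to fit a low-rank matrix to an adversarial set of entries. Their result constrains the form of the output, whereas an estimator may return any matrix. Gaps between fast and slow rates are also known in sparse regression, for estimators with sparse output \cite{ZWJ}, and in learning halfspaces with label noise \cite{DDKWZ}. The latter work hides the signal in a halfspace of small probability, and we use a related idea. Our construction also draws on the geometric graphs of Feige and Schechtman \cite{FeigeS}, on the induced matchings obtained from nearly orthogonal directions in \cite{FLNRRS}, and on the deletion method of Erd\H{o}s \cite{Erdos}. The use of polynomials to fit many slowly varying functions on a small graph is inspired by \cite{short}.

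\subsection{Contribution and outline}
Section~\ref{sec:model} describes the model and recalls the two known upper bounds. Section~\ref{sec:main} contains our main results. Theorem~\ref{thm:est} is the lower bound for estimation. Theorem~\ref{thm:test} shows that, on the same sampling scheme, low-degree polynomials cannot even detect the blocks. In Section~\ref{sec:cons} we derive consequences for general estimators, for link prediction and for variational inference. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. The symbol $|\cdot|$ denotes the cardinality of a set or the Euclidean norm of a vector, and $\|f\|$ is the $L^2$ norm of a function on a probability space. Graphs are identified with their sets of edges. A graph is \emph{even} if all its degrees are even. For a vector $Y$ indexed by edges and a graph $U$, we set $Y^U=\prod_{e\in U}Y_e$. The letters $C$ and $c'$ denote positive constants whose value may change between occurrences.

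\section{Estimation in the stochastic block model with missing links}\label{sec:model}

\subsection{Network model and missing data scheme}
Given a label function $z:[n]\to[k]$ and a symmetric matrix $\bQ\in[0,1]^{k\times k}$, let $\bTheta(z,\bQ)$ be the matrix with entries $\bQ_{z(i)z(j)}$. We denote by $\mathcal T_k$ the set of these matrices. Under the SBM with parameter $\bTheta^*\in\mathcal T_k$, the entries $(\bA_{ij})_{i<j}$ of the adjacency matrix are independent Bernoulli variables with means $\bTheta^*_{ij}$.

\paragraph{Missing observations scheme} The entry $\bA_{ij}$ is observed if and only if $\bX_{ij}=1$, where $\bX$ is a known symmetric binary matrix. This \emph{sampling matrix} is fixed before the labels are chosen and before the network is drawn. Let $E$ be the set of observed pairs, and let $\mathcal X_{n,d}$ be the set of sampling matrices with $|E|\le nd$. We measure errors in the seminorm
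\[
\|\bM\|_{\bX}^2=\sum_{i<j}\bX_{ij}\bM_{ij}^2 .
\]
Thus an estimator is not penalized on parts of the network that the scheme ignores. Random sampling and prediction of unobserved links are treated in Corollary~\ref{cor:link}.

\subsection{Least squares and its convex relaxation}
Let $\hT^{LS}$ minimize $\|\bA-\bM\|_{\bX}$ over $\bM\in\mathcal T_k$. Let $\hT^{SDP}$ minimize the same criterion over the matrices of the form $\bM_{ij}=\langle u_i,v_j\rangle$ with $|u_i|\le1$ and $|v_j|\le\sqrt k$. The second problem is a semidefinite program. The following bounds are standard \cite{GLZ,GKmle,SS,CaiZhou}; we recall their proof in the appendix.

\begin{thm}\label{thm:known}
There is an absolute constant $C$ such that, for all $\bX\in\mathcal X_{n,d}$ and $\bTheta^*\in\mathcal T_k$,
\[
\E\|\hT^{LS}-\bTheta^*\|_{\bX}^2\le C\left(k^2+n\log(k)\right)
\qquad\text{and}\qquad
\E\|\hT^{SDP}-\bTheta^*\|_{\bX}^2\le 8n\sqrt{kd}.
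\]
\end{thm}

\section{Low-degree estimators}\label{sec:main}

\subsection{Definition of the estimators}
An estimator $\hT$ has \emph{degree at most $D$} if each of its entries is a polynomial of degree at most $D$ in the observations $(\bA_e)_{e\in E}$. The coefficients may depend on $\bX$ in an arbitrary way. Polynomials of degree $O(\log n)$ can express subgraph counts and power iterations. Their failure at larger degrees is a standard form of evidence that no polynomial-time algorithm succeeds \cite{Hopkins,KWB}. This last inference is a heuristic, and it has counterexamples in other settings \cite{HW,BHJK}. None of the theorems below relies on it.

Our lower bound uses a single matrix of connection probabilities, which the estimator may know. For $k\ge3$, let $K=2^s$ be the largest power of two such that $2K+1\le k$, so that $K\ge k/4$. We use a neutral block, labelled $0$, and $2K$ blocks labelled by the pairs $(\sigma,b)\in\{\pm1\}\times\mathbb F_2^s$. We set
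\[
\bQ^{(k)}_{0,\cdot}=\bQ^{(k)}_{\cdot,0}=\frac12,\qquad
\bQ^{(k)}_{(\sigma,b),(\sigma',b')}=\frac12+\frac14\sigma\sigma'(-1)^{\langle b,b'\rangle}.
\qquad\text{In particular,}\quad
\bQ^{(3)}=\frac14\begin{pmatrix}2&2&2\\2&3&1\\2&1&3\end{pmatrix}.
\]

\subsection{Convergence rates of low-degree estimators}

\begin{thm}\label{thm:est}
Fix $\varepsilon\in(0,1/4)$ and $a\ge1$. There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $k$ and $d$ be integers with $3\le k\le d\le n^c$, and set
\[
D=\left\lfloor\max\left\{(\log n)^a,\ n^{c/\log d}\right\}\right\rfloor .
\]
Then there is a sampling matrix $\bX\in\mathcal X_{n,d}$ such that every estimator $\hT$ of degree at most $D$ satisfies
\[
\max_{z}\ \E\left\|\hT-\bTheta(z,\bQ^{(k)})\right\|_{\bX}^2\ \ge\ c\,n\sqrt{kd}\;d^{-\varepsilon},
\]
where the expectation is taken under the SBM with parameter $\bTheta(z,\bQ^{(k)})$.
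\end{thm}

This matches the bound on $\hT^{SDP}$ in $n$, $k$ and $d$, up to the factor $d^{-\varepsilon}$. Two cases are of particular interest. For $k=3$ and $d=\lfloor n^c\rfloor$, least squares has risk $O(n)$, while estimators of degree $(\log n)^a$ have risk at least $n^{1+c/5}$ for large $n$. Here $\bTheta^*=\frac12+\frac14uu^\top$ with $u\in\{0,\pm1\}^n$, so the result also applies to the completion of a rank-one signal from binary observations. For bounded $d$, the lower bound holds against degrees that are a power of $n$.

The next result explains this failure. Let $\P_0$ be the law of the observations when all connection probabilities are $1/2$. For a prior $\pi$ on label functions, let $\P_\pi$ be their law when $z\sim\pi$ and $\bTheta^*=\bTheta(z,\bQ^{(k)})$.

\begin{thm}\label{thm:test}
For the sampling matrix of Theorem~\ref{thm:est}, there are a prior $\pi$ and a number $S\ge c\,n\sqrt{kd}\,d^{-\varepsilon}$ such that
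\begin{equation}\label{eq:far}
\pi\left(\left\|\bTheta^*-\tfrac12\right\|_{\bX}^2\ge S/16\right)\ge1-n^{-1/4},
\end{equation}
and such that every polynomial $f$ of degree at most $D$ in the observations satisfies
\begin{equation}\label{eq:blind}
|\E_\pi f-\E_0f|\le n^{-c}\sqrt{\Var_0(f)}.
\end{equation}
\end{thm}

The size of $S$ cannot be much improved. Slightly above this level, a polynomial of logarithmic degree sees the blocks for every sampling matrix.

\begin{prp}\label{prp:sharp}
Let $n\ge2$ and $\ell=\lceil\log n\rceil$. For every $\bX\in\mathcal X_{n,d}$ with $E\neq\emptyset$, there is a polynomial $f$ of degree $2\ell$ such that $\E f\ge n\sqrt{\E_0f^2}>0$ under every $\bTheta^*\in\mathcal T_k$ with $\|\bTheta^*-\frac12\|_{\bX}^2\ge3n\sqrt{kd\ell}$.
\end{prp}

Let us describe the construction informally for $k=3$. The nodes are split into a left and a right half, and each node has a Gaussian covariate. A left--right pair is sampled only if its two covariates are close. The prior picks a hidden direction. The non-neutral nodes are the left nodes lying far on one side along this direction and the right nodes lying far on the other side. There are many such nodes, but only a fraction $\tau$, slightly below $d^{-1/2}$, of the observed pairs joins two of them.

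These informative pairs number almost $n\sqrt d$, which is ample for exhaustive search. Because of the random signs $\sigma$, however, a polynomial can detect them only through their cycles. Two orthogonal directions share a fraction of about $\tau^2<1/d$ of the observed pairs. This is too few to form long cycles, and we delete the short cycles from the sampling scheme.

The main obstacle is the dimension. The covariates of $n$ nodes can fill only $O(\log n)$ dimensions, and in such a space all directions can be tried in polynomial time. We therefore let the hidden direction vary slowly with a second covariate. This produces superpolynomially many nearly orthogonal choices in the same space.

\section{Consequences}\label{sec:cons}

\subsection{General estimators}
Any estimator that beats Theorem~\ref{thm:est}, whether or not it is a polynomial, solves the testing problem of Theorem~\ref{thm:test} at the same computational cost.

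\begin{cor}\label{cor:test}
In the setting of Theorem~\ref{thm:test}, suppose that $\E\|\hT-\bTheta^*\|_{\bX}^2\le\delta S$ for all $\bTheta^*\in\mathcal T_k$. Then the test that rejects $\P_0$ when $\|\hT-\frac12\|_{\bX}^2\ge S/64$ errs with probability at most $64\delta+n^{-1/4}$ under both $\P_0$ and $\P_\pi$.
\end{cor}

Hence, if the low-degree heuristic is correct for the pair $(\P_0,\P_\pi)$, no polynomial-time estimator has risk $o(S)$.

\subsection{Link prediction}
The gap persists when pairs are sampled independently with unequal probabilities, as in \cite{GKmle}, and the error is measured on the pairs that are missing.

\begin{cor}\label{cor:link}
Let $\bX$ be as in Theorem~\ref{thm:est}. Draw a sampling matrix $\bX'$ by observing each pair $\{i,j\}$ independently with probability $\bX_{ij}/2$. Suppose that, for each value of $\bX'$, the estimator $\hT$ has degree at most $D$ in the observed entries. Then
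\[
\max_z\ \E\left\|\hT-\bTheta(z,\bQ^{(k)})\right\|_{\bX-\bX'}^2\ge\frac c2\,n\sqrt{kd}\;d^{-\varepsilon}.
\]
\end{cor}

\subsection{Variational inference}
Let $\mathcal L_{\bX}(\bA;z,\bQ)$ be the log-likelihood of the observations. For block proportions $\alpha$ and a product distribution $\tau$ on label functions, the criterion maximized in \cite{GK} can be written as
\[
\mathcal J_{\bX}(\bA;\tau,\alpha,\bQ)=\E_{z\sim\tau}\,\mathcal L_{\bX}(\bA;z,\bQ)-KL\left(\tau\,\Vert\,\alpha^{\otimes n}\right).
\]
We call $\mathcal J_{\bX}+|E|\log2$ the \emph{gain} of the point $(\tau,\alpha,\bQ)$. It is the improvement over the model without blocks, and it can be evaluated in polynomial time.

\begin{cor}\label{cor:var}
In Theorem~\ref{thm:test}, take $k=3$ and $d=\lfloor n^c\rfloor$. With probability tending to one, the maximal gain is at most $2n$ under $\P_0$ and at least $n^{1+c/5}$ under $\P_\pi$.
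\end{cor}

So an algorithm that reaches even a fraction $3n^{-c/5}$ of the maximal gain, on data drawn from the model, distinguishes $\P_0$ from $\P_\pi$. Under the low-degree heuristic, no polynomial-time initialization or variant of the variational EM algorithm can do this. The theorems of \cite{GK} concern uniform sampling and are not contradicted.

\section{Conclusion}
The pattern of missing links does not worsen the statistical rate on the sampled pairs, but it can force low-degree estimators down to the rate $\sqrt{k/d}$ of semidefinite programming, even with three blocks. Three questions remain open. First, we have no reduction from a standard hardness assumption. Second, our bound is tight only for $d\le n^c$ with a small exponent $c$, and denser sampling schemes may be easier. Third, the proof uses the fact that each pair is observed at most once, so it does not cover repeated measurements.

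\appendix
\section{Proofs}\label{sec:proofs}

The proofs of Theorems~\ref{thm:est} and~\ref{thm:test} rest on the following result, proved in Section~\ref{sec:geom}. It provides a kernel and a random rectangle of mass about $\sqrt\zeta$ or more, such that the intersection of two independent copies has operator norm $O(\zeta)$ with overwhelming probability.

\begin{prp}\label{prp:geom}
Fix $\gamma\in(0,1/8]$ and an integer $r\ge1$. There is a constant $C_0\ge1$ such that the following holds for all $\zeta\in(0,1/2]$ and $\Lambda\ge C_0\log(1/\zeta)$. There exist a probability space $(\Omega,\mu)$, a probability density $T$ with respect to $\mu\otimes\mu$ whose two marginals are $\mu$, and a random pair $(L,R)$ of subsets of $\Omega$, with these properties.
\begin{enumerate}
\item[(a)] $\int T^2\le e^{C_0\Lambda}$.
\item[(b)] Every realization satisfies $\int_{L\times R}T\ge\zeta^{1/2+2\gamma}/C_0$.
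\item[(c)] Let $(L',R')$ be an independent copy of $(L,R)$. With probability at least $1-2e^{-\kappa}$, the operator on $L^2(\mu)$ with kernel $T\one_{(L\cap L')\times(R\cap R')}$ has norm at most $4\zeta$, where
\begin{equation}\label{eq:kappa}
\kappa=\frac1{C_0}\max\left\{\Lambda^{r+1},\ \log(1/\zeta)\exp\left(\frac{\Lambda}{C_0\log(1/\zeta)}\right)\right\}.
\end{equation}
\end{enumerate}
\end{prp}

\subsection{Proof of Theorems \ref{thm:est} and \ref{thm:test}}

Constants in this section depend only on $\varepsilon$ and $a$. We take $\gamma=\varepsilon/3$ and $r=\lceil a\rceil+1$ in Proposition~\ref{prp:geom}, and we set $\nu=\lfloor n/2\rfloor$, $c_0=(320C_0)^{-4}$, and
\[
B=n^{\gamma/40},\qquad \Lambda=\frac{\log B}{2C_0},\qquad \zeta=\frac{c_0K}{d^{1+\gamma}},\qquad \beta=\frac{\zeta^{1/2+2\gamma}}{2C_0},\qquad S=\frac{\nu d\beta}2 .
\]
Since $K\ge\max\{1,k/4\}$ and $(1+\gamma)(1/2+2\gamma)\le1/2+3\gamma$, we have $S\ge c'n\sqrt{kd}\,d^{-\varepsilon}$. Also, $\gamma\log d\le\log(1/\zeta)\le C\log d$. If $c$ is small enough and $n$ is large enough, then $\Lambda\ge C_0\log(1/\zeta)$ and
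\begin{equation}\label{eq:par}
K^6\le d^6\le B,\qquad D+1\le B,\qquad \min\{\zeta,\beta\}\ge B^{-1/2},\qquad \kappa\ge(2D+4)\log n .
\end{equation}
To check the last inequality, put $u=\log n/\log d\ge1/c$. Then $\kappa/\log n\ge c'\max\{(\log n)^r,e^{c'u}/u\}$, where $c'$ does not depend on $c$, while $D\le\max\{(\log n)^a,e^{cu}\}$.

\paragraph{The sampling matrix} Let $\bar T=\min\{T,B\}$. By (a), $\int(T-\bar T)\le B^{-1}\int T^2\le B^{-1/2}\le\beta$. Together with (b), this shows that every realization of $(L,R)$ satisfies
\begin{equation}\label{eq:mass}
\int_{L\times R}\bar T\ge\beta .
\end{equation}
Take $\nu$ left nodes and $\nu$ right nodes, and give them independent covariates $\omega_i\sim\mu$. Form a graph $E_0$ by joining each left node $i$ to each right node $j$ independently with probability $(d/\nu)\bar T(\omega_i,\omega_j)\le1$. Delete every edge that lies on a cycle of length at most $\ell_0=\log n/(4\log d)$. The remaining graph is the set $E$ of observed pairs.

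\paragraph{The prior} Given the covariates and $E$, draw $(L,R)$. A left node $i$ is \emph{active} if $\omega_i\in L$, and a right node $j$ is active if $\omega_j\in R$. Active nodes receive independent uniform labels $(\sigma_i,b_i)\in\{\pm1\}\times\mathbb F_2^s$. All other nodes receive the label $0$. This defines $\pi$. We denote by $H\subset E$ the set of observed pairs whose two endpoints are active.

For a graph $U$, let $\rk(U)$ be the rank of its adjacency matrix over $\mathbb F_2$, and define
\[
Z=\sum_{\substack{U\subset E\text{ even}\\1\le|U|\le D+1}}\pi(U\subset H)^2\,K^{-\rk(U)}.
\]
We show below that the following inequalities hold, over the draw of the covariates and of $E$, with probability $1-o(1)$, at least $1/2$, and $1-o(1)$ respectively:
\begin{gather}
|E|\le nd\quad\text{and}\quad\pi(|H|\ge S)\ge1-n^{-1/4},\label{eq:size}\\
\sum_{e\in E}\pi(e\in H)^2\le S/8,\label{eq:overlap}\\
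Z\le B^{-3}.\label{eq:Z}
\end{gather}
We fix a realization that satisfies all three, and deduce the theorems.

Set $Y_e=2\bA_e-1$ and $F_e=4\bTheta^*_e-2$. Given $z$, the $Y_e$ are independent signs with means $F_e/2$, and $F_e^2=\one\{e\in H\}$. Thus $\|\bTheta^*-\frac12\|_{\bX}^2=|H|/16$, and \eqref{eq:far} follows from \eqref{eq:size}.

For $U\subset E$, let $\chi(U)$ be the expectation of $\prod_{\{i,j\}\in U}\sigma_i\sigma_j(-1)^{\langle b_i,b_j\rangle}$ under independent uniform labels. Averaging over the $\sigma_i$ gives $1$ if $U$ is even and $0$ otherwise. Let $P$ be the biadjacency matrix of $U$, whose rank is $\rk(U)/2$. For independent uniform binary vectors $v$ and $v'$, we have $\E(-1)^{v^\top Pv'}=\P(Pv'=0)=2^{-\rk(U)/2}$. Applying this to each of the $s$ coordinates gives
\[
\chi(U)^2=\one\{U\text{ even}\}\,K^{-\rk(U)}.
\]
Since $Y_e^2=1$, a polynomial of degree at most $D$ can be written as $f=\sum_{|U|\le D}\hat f(U)Y^U$. The monomials $Y^U$ are orthonormal under $\P_0$, and $\E_\pi Y^U=2^{-|U|}\pi(U\subset H)\chi(U)$. By the Cauchy--Schwarz inequality, $|\E_\pi f-\E_0f|\le\sqrt{Z\Var_0(f)}$. With \eqref{eq:Z}, this proves \eqref{eq:blind} and Theorem~\ref{thm:test}.

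Now let $\hT$ have degree at most $D$. Put $f_e=4\hT_e-2$, and let
\[
r_0=\sum_{e\in E}\E_0f_e^2=\sum_{e,U}\hat f_e(U)^2,\qquad r_1=\sum_{e\in E}\E_\pi(f_e-F_e)^2 .
\]
Let $V$ be the symmetric difference of $U$ and $\{e\}$. Whether or not $e\in U$, we have
\[
\E_\pi[F_eY^U]=2^{-|U|}\,\pi(V\cup\{e\}\subset H)\,\chi(V).
\]
For fixed $e$ the map $U\mapsto V$ is injective, and $|V|\le D+1$. Separating the term $V=\emptyset$ from the others, and using \eqref{eq:par} and \eqref{eq:size}--\eqref{eq:Z}, we get for large $n$
\[
\Xi:=\sum_{e\in E}\sum_{|U|\le D}\left(\E_\pi[F_eY^U]\right)^2\le\sum_{e\in E}\pi(e\in H)^2+|E|Z\le S/4 .
\]
Moreover $2\sum_e\E_\pi[f_eF_e]\le2\sqrt{r_0\Xi}\le r_0+\Xi$. Therefore
\[
r_1\ge\E_\pi|H|-2\sum_{e\in E}\E_\pi[f_eF_e]\ge\frac{3S}4-r_0-\frac S4,
\]
so that $\max\{r_0,r_1\}\ge S/4$. The risk of $\hT$ at $z\equiv0$ is $r_0/16$, and its average risk under $\pi$ is $r_1/16$. Its maximal risk is thus at least $S/64$, which proves Theorem~\ref{thm:est}.

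\step{Proof of Equation \eqref{eq:size}}
Fix $(L,R)$, and let $H_0$ be the set of edges of $E_0$ with two active endpoints. Both $|E_0|$ and $|H_0|$ are sums of indicators over left--right pairs. The indicators of disjoint pairs are independent. Since the marginals of $T$ are $\mu$, two distinct pairs that share a node both belong to $E_0$ with probability at most $(d/\nu)^2$. Hence both sums have variance at most $\nu d+2\nu d^2\le3\nu d^2$. We have $\E|E_0|\le\nu d$ and, by \eqref{eq:mass}, $\E|H_0|\ge\nu d\beta=2S$. Chebyshev's inequality gives
\[
\P(|E_0|>nd)\le3/\nu,\qquad\P(|H_0|<3S/2)\le48/(\nu\beta^2)\le48B/\nu .
\]
A given cycle of length $\ell$ lies in $E_0$ with probability at most $B(d/\nu)^\ell$. Indeed, we bound $\bar T$ by $B$ on one edge and integrate along the remaining path. There are at most $\nu^\ell/\ell$ such cycles. The expected number of deleted edges is thus at most $\sum_{\ell\le\ell_0}Bd^\ell\le2Bn^{1/4}$. It follows that, for large $n$,
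\[
\P(|H|<S)\le48B/\nu+4Bn^{1/4}/S\le n^{-1/2}.
\]
We average over $(L,R)$ and apply Markov's inequality. This shows that $\pi(|H|<S)\le n^{-1/4}$ with probability at least $1-n^{-1/4}$.

\step{Proof of Equation \eqref{eq:overlap}}
Let $H'$ be defined like $H$ from an independent copy $(L',R')$, and set $J=\bar T\one_{(L\cap L')\times(R\cap R')}$. We call the two copies \emph{good} if the conclusion of (c) holds. Since $0\le\bar T\le T$, the operator with kernel $J$ then has norm at most $4\zeta$, and in particular $\int J\le4\zeta$. The expectation of the left side of \eqref{eq:overlap} is
\[
\E|H\cap H'|\le\nu d\,(4\zeta+2e^{-\kappa})\le5\nu d\zeta .
\]
Finally, $5\nu d\zeta/S=20C_0\zeta^{1/2-2\gamma}\le20C_0c_0^{1/4}=1/16$. Markov's inequality concludes the proof.

\step{Proof of Equation \eqref{eq:Z}}
Given the covariates and $E$, the quantity $\pi(U\subset H)^2$ is the probability that $U\subset H\cap H'$. We bound $\E Z$ by conditioning on the two copies. There are at most $n^{2D+2}$ graphs with at most $D+1$ edges. By \eqref{eq:par}, the copies that are not good contribute at most $2e^{-\kappa}n^{2D+2}\le2n^{-2}$.

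Fix good copies. For a bipartite graph $U$ on the $2\nu$ nodes,
\[
\P(U\subset H\cap H')\le p(U):=(d/\nu)^{|U|}\ \E\prod_{\{i,j\}\in U}J(\omega_i,\omega_j),
\]
where $i$ denotes the left endpoint. Both $p(U)$ and $K^{-\rk(U)}$ are multiplicative over connected components. Each component of an even subgraph of $E$ contains a cycle, so it has more than $\ell_0$ edges. The conditional contribution to $\E Z$ is therefore at most $e^{Z_1}-1$, where $Z_1$ is the sum of $p(U)K^{-\rk(U)}$ over the connected even graphs with $\ell_0<|U|\le D+1$.

Let $U$ be such a graph, with $\ell$ edges and $v$ nodes, and put $j=\ell-v+1\ge1$. We first show that
\begin{equation}\label{eq:rank}
\rk(U)\ge\ell-6j .
\end{equation}
A vector in the kernel of the adjacency matrix takes equal values at the two neighbours of any node of degree $2$. If $U$ is a cycle, this vector is determined by its values at two adjacent nodes. Otherwise it is determined by its values at the nodes of degree at least $4$ and at their neighbours. The number of these nodes is at most
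\[
\sum_{\deg(i)\ge4}(\deg(i)+1)\le\frac52\sum_i(\deg(i)-2)=5(j-1).
\]
In both cases the kernel has dimension at most $5j$, which gives \eqref{eq:rank}.

Next, traverse $U$ along an Euler tour that starts at a left node. Among its $\ell$ steps, $v-1$ reach a new node and $j$ return to a node already visited. The last step is a returning step. The tour is determined by the positions of the returning steps, by the time at which each of their endpoints was first visited, and by the list of new nodes. So the number of graphs with parameters $(\ell,j)$ is at most $\ell^{2j}\nu^{v}$.

To bound $p(U)$, we replace $J$ by $B$ on the returning steps. The other steps form at most $j$ runs of consecutive steps. Each run is a path that starts at an earlier node and then visits only new nodes. We integrate over the covariates of these new nodes one run at a time, beginning with the last run. A run of $u$ steps contributes at most $B(4\zeta)^{u-1}$, whatever the covariate of its starting node. Indeed, its first kernel is at most $B$, and the remaining integral is $\langle\one,\mathsf P\one\rangle$, where $\mathsf P$ is a product of $u-1$ operators of norm at most $4\zeta$. The runs have $\ell-j$ steps in total and $B\ge4\zeta$, so
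\[
p(U)\le(d/\nu)^\ell\,(4\zeta)^\ell\left(\frac B{4\zeta}\right)^{2j}.
\]
Let $\lambda=4\zeta d/K\le d^{-\gamma}/2$. Combining these bounds with \eqref{eq:rank} and \eqref{eq:par}, we find
\[
Z_1\le\sum_{\ell_0<\ell\le D+1}\lambda^\ell\sum_{j\ge1}\nu\left(\frac{\ell^2K^6B^2}{(4\zeta)^2\nu}\right)^j
\le\sum_{\ell>\ell_0}\lambda^\ell\sum_{j\ge1}\nu\left(\frac{B^6}\nu\right)^j\le2B^6d^{-\gamma\ell_0}=2B^{-4},
\]
because $d^{-\gamma\ell_0}=n^{-\gamma/4}=B^{-10}$. Hence $\E Z\le5B^{-4}$ for large $n$, and \eqref{eq:Z} holds with probability at least $1-5/B$.

\subsection{Proof of Proposition \ref{prp:geom}}\label{sec:geom}

The slowly varying directions are provided by the following lemma, proved in Section~\ref{sec:fields}.

\begin{lem}\label{lem:fields}
Fix $\eta\in(0,1/10]$ and an integer $r\ge1$. For every sufficiently large $C_0$, and all $\zeta\in(0,1/2]$ and $\Lambda\ge C_0\log(1/\zeta)$, there exist a set $\mathcal I$ with $|\mathcal I|\le e^\Lambda$, an exchangeable pair $(x,\tilde x)$ of uniformly distributed points of $\mathcal I$, an integer $M\le\Lambda$, and a random map $\Phi$ from $\mathcal I$ to the unit sphere of $\mathbb R^M$, with the following property.

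Let $\Phi'$ be an independent copy of $\Phi$, set $g(x)=\langle\Phi(x),\Phi'(x)\rangle$, and let $\mathc{}$\!\!$\mathcal E$ be the set of pairs $(x,\tilde x)$ such that
\[
|\Phi(x)-\Phi(\tilde x)|>\eta\quad\text{or}\quad|\Phi'(x)-\Phi'(\tilde x)|>\eta\quad\text{or}\quad\min\{g(x),g(\tilde x)\}>4\eta .
\]
With probability at least $1-2e^{-\kappa}$ over $(\Phi,\Phi')$, where $\kappa$ is given by \eqref{eq:kappa}, all nonnegative functions $f_1,f_2$ on $\mathcal I$ satisfy
\begin{equation}\label{eq:exc}
\E_{x,\tilde x}\left[f_1(x)f_2(\tilde x)\one_{\mathcal E}\right]\le3\zeta\|f_1\|\|f_2\| .
\end{equation}
\end{lem}

We apply the lemma with $\eta=\gamma^2$, and set
\[
\rho=\frac{1-\gamma}{1+\gamma},\qquad t=\sqrt{\gamma(1+\gamma)\log(1/\zeta)} .
\]
Let $\Omega=\mathcal I\times\mathbb R^M$, and let $\mu$ be the product of the uniform and standard Gaussian measures. Let $y$ and $\tilde y$ be jointly Gaussian standard vectors with $\E[y\tilde y^\top]=\rho I_M$, independent of $(x,\tilde x)$. We define $T$ as the density of $((x,y),(\tilde x,\tilde y))$ with respect to $\mu\otimes\mu$, and
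\[
L=\{(x,y):\langle y,\Phi(x)\rangle\ge t\},\qquad R=\{(x,y):\langle y,\Phi(x)\rangle\le-t\}.
\]
The density of $(x,\tilde x)$ is at most $|\mathcal I|$, and the squared $L^2$ norm of the density of $(y,\tilde y)$ is $(1-\rho^2)^{-M}$. This gives (a) when $C_0$ is large enough.

\step{Proof of (b)}
Given $(x,\tilde x)$, the variables $G=\langle y,\Phi(x)\rangle$ and $\tilde G=\langle\tilde y,\Phi(\tilde x)\rangle$ are standard Gaussian, with correlation at most $\rho$. The variables $G_\pm=(G\pm\tilde G)/2$ are independent, with $\Var(G_+)\le1$ and $\Var(G_-)\ge\gamma/(1+\gamma)$. If $|G_+|\le1$ and $G_-\ge t+1$, then $G\ge t$ and $\tilde G\le-t$. By the Gaussian tail lower bound, there is a constant $c'$ depending only on $\gamma$ such that this event has probability at least
\[
c'\exp\left(-\frac{(1+2\gamma)t^2}{2\gamma}\right)=c'\zeta^{(1+\gamma)(1+2\gamma)/2}\ge c'\zeta^{1/2+2\gamma}.
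\]

\step{Proof of (c)}
We first show that, for all $u,v\in\mathbb R^M$ and all nonnegative functions $h_1,h_2$ on $\mathbb R^M$,
\begin{equation}\label{eq:gauss}
\E\left[h_1(y)h_2(\tilde y)e^{\langle u,y\rangle-\langle v,\tilde y\rangle}\right]\le\exp\left(\frac\gamma2|u+v|^2+\frac1{2\gamma}|u-v|^2\right)\|h_1\|\|h_2\| .
\end{equation}
Define $u'$ and $v'$ by $u'+\rho v'=2u$ and $v'+\rho u'=2v$. Then
\[
\langle u,y\rangle-\langle v,\tilde y\rangle=\tfrac12\langle u',y-\rho\tilde y\rangle-\tfrac12\langle v',\tilde y-\rho y\rangle .
\]
The vector $\tilde y-\rho y$ is independent of $y$, the vector $y-\rho\tilde y$ is independent of $\tilde y$, and both have covariance $(1-\rho^2)I_M$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:gauss} is at most
\[
\exp\left(\frac{1-\rho^2}4\left(|u'|^2+|v'|^2\right)\right)\|h_1\|\|h_2\|.
\]
Since $u'\pm v'=2(u\pm v)/(1\pm\rho)$, this is the right side of \eqref{eq:gauss}.

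Now fix $\Phi$ and $\Phi'$ for which \eqref{eq:exc} holds. Let $f_1,f_2\ge0$ be supported on $L\cap L'$ and $R\cap R'$ respectively, and put $\bar f_i(x)=\|f_i(x,\cdot)\|$. For every pair $(x,\tilde x)$,
\[
I(x,\tilde x):=\E_{y,\tilde y}\left[f_1(x,y)f_2(\tilde x,\tilde y)\right]\le\bar f_1(x)\bar f_2(\tilde x).
\]
Suppose that $(x,\tilde x)\notin\mathcal E$, and let $w=\Phi(x)+\Phi'(x)$ and $\tilde w=\Phi(\tilde x)+\Phi'(\tilde x)$. Then $|w-\tilde w|\le2\eta$, and one of $|w|^2$ and $|\tilde w|^2$ is at most $2+8\eta$. Hence $|w+\tilde w|^2\le8+52\eta$, and
\[
\gamma|w+\tilde w|^2+\gamma^{-1}|w-\tilde w|^2\le8\gamma+56\gamma^3\le8\gamma(1+\gamma).
\]
On the support of the integrand of $I(x,\tilde x)$, we have $\langle w,y\rangle-\langle\tilde w,\tilde y\rangle\ge4t$. We apply \eqref{eq:gauss} with $u=\theta w$, $v=\theta\tilde w$ and $\theta=t/(2\gamma(1+\gamma))$, and obtain
\[
I(x,\tilde x)\le e^{-4\theta t+4\theta^2\gamma(1+\gamma)}\,\bar f_1(x)\bar f_2(\tilde x)=\zeta\,\bar f_1(x)\bar f_2(\tilde x).
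\]
Averaging over $(x,\tilde x)$, and using \eqref{eq:exc} on $\mathcal E$, gives $\E I(x,\tilde x)\le4\zeta\|f_1\|\|f_2\|$. As the kernel is nonnegative, this proves (c).

\subsection{Proof of Lemma \ref{lem:fields}}\label{sec:fields}

We give one construction for each term of the maximum in \eqref{eq:kappa}. Constants depend only on $\eta$ and $r$. Both constructions use the following consequence of the Cauchy--Schwarz inequality. If an event $\mathcal F$ has conditional probability at most $\zeta^2$ given any value of $x$, or given any value of $\tilde x$, then
\begin{equation}\label{eq:cs}
\E\left[f_1(x)f_2(\tilde x)\one_{\mathcal F}\right]\le\zeta\|f_1\|\|f_2\| .
\end{equation}

\step{First construction: random polynomials}
Let $C_1\ge1$ be a large constant. Set $q=\lfloor\Lambda/(2C_1r)\rfloor$, $m=rq$, $M=\lceil C_1m\rceil$ and $\Delta=\eta^2/(50r)$. By increasing $C_0$, we can make $m/\log(1/\zeta)$ as large as we wish. Let $\mathcal I=\{\pm1\}^m$, and obtain $\tilde x$ by flipping each coordinate of $x$ independently with probability $\Delta$. Write $x=(x^1,\dots,x^r)$ with $x^j\in\{\pm1\}^q$, and define the unit vector
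\[
\psi(x)=q^{-r/2}\,x^1\otimes\dots\otimes x^r .
\]
Let $h$ denote the Hamming distance. Since $1-\prod_js_j\le\sum_j(1-s_j)$ for $s_j\in[-1,1]$, we have $|\psi(x)-\psi(\tilde x)|^2\le4h(x,\tilde x)/q$.

Let $W$ be an $M\times q^r$ matrix with independent $\mathcal N(0,1/M)$ entries. Consider the event that $\big||Wv|-|v|\big|\le\eta|v|/2$ for all vectors $v$ of the form $\psi(x)$ or $\psi(x)-\psi(\tilde x)$. There are at most $2\cdot4^m$ such vectors. By the chi-square tail bound, the event has probability at least $1/2$ if $C_1$ is large enough. We draw $W$ conditionally on this event, and set $\Phi(x)=W\psi(x)/|W\psi(x)|$. Then, for all $x$ and $\tilde x$,
\begin{equation}\label{eq:lip}
|\Phi(x)-W\psi(x)|\le\frac\eta2,\qquad|\Phi(x)-\Phi(\tilde x)|\le\frac{2|W(\psi(x)-\psi(\tilde x))|}{|W\psi(x)|}\le5\sqrt{\frac{h(x,\tilde x)}q}.
\end{equation}

Fix $\Phi'$. The coordinates of $q^{r/2}\psi$ are orthonormal functions on $\mathcal I$. By Bessel's inequality, the matrix $\E_x[\Phi'(x)\psi(x)^\top]$ has squared Frobenius norm at most $q^{-r}$. Before the conditioning of $W$, the variable $\E_x\langle W\psi(x),\Phi'(x)\rangle$ is therefore centred Gaussian with variance at most $1/(Mq^r)$. With \eqref{eq:lip}, this gives
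\[
\P(\E_xg>\eta)\le2\exp(-\eta^2Mq^r/8)\le2\exp(-\Lambda^{r+1}/C_0).
\]

It remains to prove \eqref{eq:exc} when $\E_xg\le\eta$. Let $h_0=2\Delta m=\eta^2q/25$ and $\mathcal B=\{g>4\eta\}$. By \eqref{eq:lip}, a pair in $\mathcal E$ satisfies $h(x,\tilde x)>h_0$ or $x\in\mathcal B$. Given $x$, the first event has probability at most $e^{-\Delta m/3}\le\zeta^2$ by the Chernoff bound, so \eqref{eq:cs} applies to it.

For the second event, let $\mathcal C=\{g\le2\eta\}$. Markov's inequality for $g+1$ gives $\P(\mathcal C)\ge\eta/2$. Let $\varphi(x)$ be the Hamming distance from $x$ to $\mathcal C$. By \eqref{eq:lip}, $g$ varies by at most $2\eta$ between points at distance at most $h_0$, so $\varphi>h_0$ on $\mathcal B$. The bounded differences inequality gives, for $\theta>0$,
\[
\P(\mathcal B)\,\P(\mathcal C)\,e^{\theta h_0}\le\E e^{\theta\varphi}\ \E e^{-\theta\varphi}\le e^{\theta^2m/4}.
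\]
Taking $\theta=2h_0/m$ yields $\P(\mathcal B)\le(2/\eta)e^{-4\Delta^2m}$.

Let $\mathsf Nf(\tilde x)=\E[f(x)\mid\tilde x]$. The hypercontractive inequality \cite[Chapter 9]{OD} states that $\|\mathsf Nf\|\le\|f\|_{L^p}$ for $p=1+(1-2\Delta)^2$. Since $1/p-1/2\ge\Delta/2$, H\"older's inequality gives
\[
\E\left[f_1(x)\one_{\mathcal B}(x)f_2(\tilde x)\right]\le\|f_1\one_{\mathcal B}\|_{L^p}\|f_2\|\le\P(\mathcal B)^{\Delta/2}\|f_1\|\|f_2\|\le\zeta\|f_1\|\|f_2\|
\]
when $m/\log(1/\zeta)$ is large enough. This proves \eqref{eq:exc}.

\step{Second construction: random tables}
Let $C_2$ be a large constant. We now set $M=\lceil C_2\log(1/\zeta)\rceil$, $q=\lfloor e^{\Lambda/M}\rfloor$ and $\Delta=\eta^2/8$. Let $\mathcal I=[q]^M$, and obtain $\tilde x$ by resampling each coordinate of $x$ independently with probability $\Delta$. Draw independent uniformly random functions $\phi_1,\dots,\phi_M:[q]\to\{\pm1\}$, and let $\Phi(x)=M^{-1/2}(\phi_j(x_j))_{j\le M}$.

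The variable $\E_xg$ is the average of $Mq$ independent uniform signs. Hence $\P(\E_xg>\eta)\le e^{-\eta^2Mq/2}$, and for large $C_0$ the quantity $\eta^2Mq/2$ is at least the second term of \eqref{eq:kappa}.

Suppose that $\E_xg\le\eta$. If at most $2\Delta M$ coordinates are resampled, then both $\Phi$ and $\Phi'$ move by at most $\eta$. So $\mathcal E$ is covered by the three events
\[
\{\text{more than }2\Delta M\text{ coordinates are resampled}\},\quad\{g(\tilde x)\ge g(x)>4\eta\},\quad\{g(x)\ge g(\tilde x)>4\eta\}.
\]
Given $x$, the first event has probability at most $e^{-\Delta M/3}$. Given a point $x$ with $g(x)>4\eta$, the variable $g(\tilde x)$ is an average of $M$ independent signs, with mean $(1-\Delta)g(x)+\Delta\E g\le g(x)-3\eta\Delta$. By Hoeffding's inequality, the second event has conditional probability at most $e^{-9\eta^2\Delta^2M/2}$. By symmetry, the same holds for the third event given $\tilde x$. All three bounds are at most $\zeta^2$ when $C_2$ is large enough, and \eqref{eq:cs} gives \eqref{eq:exc}.

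\subsection{Proof of Theorem \ref{thm:known} and Proposition \ref{prp:sharp}}

\step{Proof of Theorem \ref{thm:known}}
The variables $\xi_e=\bA_e-\bTheta^*_e$ are independent and sub-Gaussian with variance proxy $1/4$. The matrix $\bTheta^*$ is feasible for both estimators. For the second one, take as $u_i$ the $z(i)$-th basis vector of $\mathbb R^k$ and as $v_j$ the $z(j)$-th column of $\bQ$. Both estimators therefore satisfy
\[
\|\hT-\bTheta^*\|_{\bX}^2\le2\sum_{e\in E}\xi_e(\hT_e-\bTheta^*_e).
\]
The restriction of $\hT^{LS}-\bTheta^*$ to $E$ lies in one of $k^n$ fixed subspaces of dimension at most $k^2+1$. We take a $1/2$-net of the unit sphere of each. Then $\|\hT^{LS}-\bTheta^*\|_{\bX}$ is at most four times the maximum of $k^n5^{k^2+1}$ sub-Gaussian variables with variance proxy $1/4$, which gives the first bound. For $\hT^{SDP}$, Grothendieck's inequality, whose constant is less than $2$, bounds the right side by
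\[
8\sqrt k\max_{u,v\in\{\pm1\}^n}\sum_{i<j}\bX_{ij}\xi_{ij}u_iv_j .
\]
The expectation of this maximum is at most $\sqrt{n|E|}\le n\sqrt d$.

\step{Proof of Proposition \ref{prp:sharp}}
Let $w_i=d+\sum_{j\neq i}\bX_{ij}$, so that $\sum_iw_i\le3nd$. Let $\widetilde Y$ be the symmetric matrix with zero diagonal and entries $\bX_{ij}(2\bA_{ij}-1)/\sqrt{w_iw_j}$, and take $f=\tr(\widetilde Y^{2\ell})$. For symmetric matrices $P_e$ and independent uniform signs $\epsilon_e$, the matrix Khintchine inequality \cite{MJCFT} states that
\[
\E\tr\Big(\sum_e\epsilon_eP_e\Big)^{2p}\le(2p)^p\,\tr\Big(\sum_eP_e^2\Big)^p .
\]
For $\widetilde Y$ under $\P_0$, the matrix $\sum_eP_e^2$ is diagonal with entries at most $1/d$. Hence $\E_0f^2\le n\,\E_0\tr(\widetilde Y^{4\ell})\le n^2(4\ell/d)^{2\ell}$.

Now let $\bTheta^*$ be as in the statement. The matrix with entries $\sqrt{w_iw_j}(2\bTheta^*_{ij}-1)$ has rank at most $k$ and Frobenius norm at most $3nd$, so its nuclear norm is at most $3nd\sqrt k$. Its inner product with $\E\widetilde Y$ is $8\|\bTheta^*-\frac12\|_{\bX}^2$. The operator norm of $\E\widetilde Y$ is thus at least $8\sqrt{\ell/d}$. By Jensen's inequality, $\E f\ge(64\ell/d)^\ell\ge n^2(4\ell/d)^\ell$.

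\subsection{Proof of the corollaries}

\step{Proof of Corollary \ref{cor:test}}
By Markov's inequality, $\|\hT-\bTheta^*\|_{\bX}<\sqrt S/8$ with probability at least $1-64\delta$. The distance $\|\bTheta^*-\frac12\|_{\bX}$ is $0$ under $\P_0$, and it is at least $\sqrt S/4$ on the event in \eqref{eq:far}. The triangle inequality concludes the proof.

\step{Proof of Corollary \ref{cor:link}}
For $e\in E$, define $\widetilde{\bTheta}_e=\E[\hT_e\mid\bA,\bX'_e=0]$. This estimator has degree at most $D$ in $(\bA_e)_{e\in E}$. By Jensen's inequality,
\[
\E\left[(1-\bX'_e)(\hT_e-\bTheta^*_e)^2\right]\ge\tfrac12\E(\widetilde{\bTheta}_e-\bTheta^*_e)^2 .
\]
We sum over $e\in E$ and apply Theorem~\ref{thm:est} to $\widetilde{\bTheta}$.

\step{Proof of Corollary \ref{cor:var}}
The gain is at most the largest log-likelihood ratio of a pair $(z,\bQ)$ against $\P_0$. For each $z$, the optimal $\bQ$ consists of six empirical frequencies, so it lies in a fixed set of size at most $(|E|+1)^6$. Each likelihood ratio has mean one under $\P_0$. Under $\P_0$, the maximal gain therefore exceeds $2n$ with probability at most $3^n(|E|+1)^6e^{-2n}$, which tends to $0$.

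Under $\P_\pi$, let $\tau$ be the point mass at the true labels, let $\alpha$ be uniform, and let $\bQ=\bQ^{(3)}$. The gain is then $-n\log3$ plus a sum of $|H|$ bounded variables. Given the labels, these are independent with mean $\frac34\log\frac32+\frac14\log\frac12>0.13$. By \eqref{eq:size} and Hoeffding's inequality, with probability tending to one the gain is at least $S/10-n\log3$. Since $S\ge c\,nd^{1/4}$, this exceeds $n^{1+c/5}$ for large $n$.

\end{document}
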